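\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\imb}{\operatorname{imb}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ksym}{\kappa^{\mathrm{sym}}}

\title{How far can the Renyi condition for exact recovery be improved?\\
Sharp constants for two communities on $d$-edge-connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
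We consider two communities with independent uniform labels, observed through weights on the edges of a known simple graph. Weights have a known distribution $P$ within communities and $Q$ between them. The union bound of Jog and Loh guarantees exact recovery when the Renyi divergence of order $\frac12$ between $P$ and $Q$ is large enough. We determine the largest factor $\kappa_d$ by which this requirement can exceed what is needed, over all $d$-edge-connected graphs and all pairs $(P,Q)$, with no regularity assumptions. The factor is the solution of a sign-balancing problem on bipartite graphs. It equals $2$ for $d\le2$ and $\frac43$ for $3\le d\le12$, and it is $1+\Theta(1/d)$ in general. For symmetric pairs $(P,Q)$, which include censored block models with equal flip probabilities and Gaussian mean shifts, the factor is exactly $1+1/j$, where $j$ is the least odd integer with $j\ge d/2$. The lower bound holds uniformly for the error probability, and the constants are attained by rings of cliques. The main ingredient of the proof is a structure theorem for the cuts that dominate the union bound.
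\end{abstract}

\section{Introduction}

Exact recovery asks for the community of every node of a network, given noisy information about pairs of nodes. When all pairs are observed, its limits are well understood. The threshold for two communities in the unweighted stochastic block model was found by Abbe, Bandeira, and Hall~\cite{ABH} and by Mossel, Neeman, and Sly~\cite{MNS}. Zhang and Zhou~\cite{ZZ} expressed the optimal misclassification rate through the Renyi divergence $I$ of order $\frac12$ between the two edge distributions.

Jog and Loh~\cite{JL} showed that the same divergence controls weighted networks. They bounded the failure probability of maximum likelihood in terms of $I$ for arbitrary weight distributions, proved a matching converse for sparse discrete weights, and interpreted $I$ as the capacity of a graphical channel in the sense of Abbe and Montanari~\cite{AM}. On the complete graph, the converse has since been extended to general weights~\cite{XJL,ADL}.

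The argument behind their upper bound applies to any graph of observed pairs. It therefore gives a sufficient condition for every graph and every pair of distributions, which we call the \emph{Renyi condition}. Much less is known about necessity. The conditions available for general graphs agree only up to constant factors, and only for sufficiently homogeneous graphs~\cite{ABBS,CSG}. Sharp thresholds are known for particular families with growing degrees, such as rings, lines, and grids with a fixed noise level~\cite{CKST}, and geometric graphs~\cite{GJ}.

In this paper, we find exactly how much the Renyi condition can be improved. The answer depends on the edge connectivity $d$. We identify a constant $\kappa_d$ such that, on every $d$-edge-connected simple graph and for all weight distributions, the optimal error probability for two communities with uniform labels is at least a constant times the union bound (capped at $1$) evaluated at any fixed multiple of $I$ above $\kappa_dI$. We also construct examples showing that no smaller constant has this property. For symmetric distributions, the corresponding constants for $d=1,2,3,\dots$ are
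\[
2,\ 2,\ \tfrac43,\ \tfrac43,\ \tfrac43,\ \tfrac43,\ \tfrac65,\ \tfrac65,\ \tfrac65,\ \tfrac65,\ \tfrac87,\ \dots
\]
Asymmetric distributions allow a strictly larger improvement for every $d\ge7$.

The reason for the improvement is simple. The Renyi divergence measures the cost of a tie between the evidence for and against flipping one side of a cut. If the cut consists of a few very informative edges, a tie may be impossible, and overshooting it costs more. The difficulty lies in showing that overlaps between cuts cannot amplify this effect too much. We prove that one can always find a dominant family of cuts in which a tie has to be arranged on at most two groups of edges, of equal size. This is why $d/2$ appears in the answer.

Section~\ref{SecBackground} defines the model and reviews related bounds. Section~\ref{SecMain} states the results, and Section~\ref{SecProofs} proves them, with three technical lemmas deferred to the appendix. Section~\ref{SecDiscussion} lists some open questions.

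\section{Background and problem setup}
\label{SecBackground}

Let $G=(V,E)$ be a finite connected simple graph with at least two vertices. The labels $\sigma_v\in\{\pm1\}$ are independent and uniform. (Jog and Loh instead fix the community sizes.) For $e=uv$, write $\sigma_e=\sigma_u\sigma_v$. Given the labels, the edge weights are independent, with
\[
W_e\sim\begin{cases}P&\text{if }\sigma_e=1,\\ Q&\text{if }\sigma_e=-1.\end{cases}
\]
Here $P$ and $Q$ are distributions on an arbitrary measurable space, with densities $p$ and $q$ with respect to a common measure. The estimator knows $G$, $P$, and $Q$. Let $F$ be the event that maximum likelihood fails to return $\sigma$ or $-\sigma$. Since the prior is uniform, every estimator fails with probability at least $\PP(F)$.

The Renyi divergence of order $\frac12$ is
\[
I=-2\log\int\sqrt{pq}.
\]
Let $\psi=\log(p/q)$. We call $(P,Q)$ \emph{symmetric} if the law of $\psi$ under $P$ equals the law of $-\psi$ under $Q$.

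For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. Fix a root vertex, and let $\cC$ be the collection of nonempty vertex sets that avoid it. The map $S\mapsto\partial S$ is a bijection from $\cC$ to the cuts of $G$. The graph is \emph{$d$-edge-connected} if every cut has at least $d$ edges. Define
\[
\Phi(t)=\sum_{S\in\cC}\exp\Big(-\frac{tI}{2}\,|\partial S|\Big).
\]
The argument of Jog and Loh~\cite[Theorem 3.1]{JL} gives $\PP(F)\le\Phi(1)$, and the Renyi condition is $\Phi(1)\to0$. The quantity $\Phi(t)$ is the same bound with the divergence multiplied by $t$. We ask for which $t$ it becomes a \emph{lower} bound.

The sum $\Phi(t)$ is the expected number of cuts that fail when each edge is deleted with probability $e^{-tI/2}$, a quantity familiar from network reliability~\cite{LP,Karger20}. Comparisons with erasure channels are known in both directions. Polyanskiy and Wu~\cite{PW} show that a binary-input channel is dominated, in terms of mutual information, by the erasure channel with erasure probability $e^{-I}$. This corresponds to $t=2$. In the other direction, decodability of a linear code under erasures implies decodability on symmetric channels with a small enough Bhattacharyya coefficient~\cite{HSS,Bhat26}. These comparisons do not use the structure of cuts.

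Our answer involves one combinatorial quantity. The \emph{imbalance} of a simple bipartite graph $\Gamma$ with $|\Gamma|$ edges is
\[
\imb(\Gamma)=\min_{\tau:\,V(\Gamma)\to\{\pm1\}}\Big|\sum_{uv\in\Gamma}\tau_u\tau_v\Big|.
\]
It measures how close a labeling can come to making exactly half of the edges within-community edges. The analogous problem for $\pm1$ matrices was studied by Beck and Spencer~\cite{BS}. For $d\ge1$, define
\begin{equation}
\label{EqnKappa}
\kappa_d=1+\max_{|\Gamma|\ge d/2}\frac{\imb(\Gamma)}{|\Gamma|},
\qquad
\ksym_d=1+\frac1{j_d},
\end{equation}
where $\Gamma$ ranges over simple bipartite graphs and $j_d$ is the least odd integer that is at least $d/2$. Under a uniformly random labeling, the sum defining $\imb(\Gamma)$ has second moment $|\Gamma|$. Hence $\imb(\Gamma)\le\sqrt{|\Gamma|}$, and the maximum is attained.

\section{Main results and consequences}
\label{SecMain}

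\subsection{A lower bound for all graphs and distributions}

Our first theorem limits any improvement of the Renyi condition.

\begin{theorem}[Proof in Section~\ref{SecLower}]
\label{ThmLower}
For every $d\ge1$ and $t>\kappa_d$, there is a constant $c=c(d,t)>0$ such that
\begin{equation}
\label{EqnMain}
c\,\min\{1,\Phi(t)\}\ \le\ \PP(F)\ \le\ \Phi(1)
\end{equation}
for every $d$-edge-connected simple graph and every pair $(P,Q)$. For symmetric pairs, the same statement holds for every $t>\ksym_d$.
\end{theorem}

The constant does not depend on the number of vertices or on the distributions. In particular, the likelihood ratio may be unbounded, the supports may differ, and $I$ may be arbitrarily small or large.

\subsection{Sharpness and the value of the constant}

Both constants in Theorem~\ref{ThmLower} are best possible, even for Bernoulli weights.

\begin{theorem}[Proof in Section~\ref{SecExample}]
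\label{ThmExample}
For every $d\ge1$, there is a sequence of $d$-edge-connected simple graphs of bounded degree, together with Bernoulli distributions $P_n$ and $Q_n$, such that
\[
\PP(F)\to0\qquad\text{and}\qquad\Phi(t)\to\infty\quad\text{for every }0<t<\kappa_d.
\]
With $\ksym_d$ in place of $\kappa_d$, the pairs $(P_n,Q_n)$ may be taken to be symmetric.
\end{theorem}

The constant $\ksym_d$ is explicit. For $\kappa_d$, we have the following values and bounds.

\begin{theorem}[Proof in Section~\ref{SecValue}]
\label{ThmValue}
We have $\kappa_1=\kappa_2=2$, and $\kappa_d=\frac43$ for $3\le d\le12$. There is an absolute constant $C$ such that, for all $d\ge1$,
\[
1+\frac4{d+12}\le\kappa_d\le1+\frac Cd.
\]
Moreover, $\kappa_d>\ksym_d$ for all $d\ge7$.
\end{theorem}

\subsection{Thresholds for graphical channels}

For a graph with at least three vertices, let $I^*>0$ solve $\sum_{S\in\cC}e^{-I^*|\partial S|/2}=1$. This is the divergence demanded by the Renyi condition, and it depends only on the graph.

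\begin{corollary}
\label{CorThreshold}
Consider a sequence of simple graphs with at least three vertices and edge connectivities $d_n\ge d$, and arbitrary pairs $(P_n,Q_n)$.
\begin{enumerate}
\item[(a)] If $\liminf I_n/I_n^*>1$ and $d_nI_n\to\infty$, then $\PP(F)\to0$.
\item[(b)] If $\limsup I_n/I_n^*<1/\kappa_d$, then $\liminf\PP(F)>0$. For symmetric pairs, it suffices that $\limsup I_n/I^*_n<1/\ksym_d$.
\item[(c)] Neither $1/\kappa_d$ nor $1/\ksym_d$ can be replaced in \emph{(b)} by a larger number.
\end{enumerate}
\end{corollary}

Part (a) follows from $\Phi(1)\le e^{-(I_n-I_n^*)d_n/2}$. Parts (b) and (c) follow from Theorems~\ref{ThmLower} and~\ref{ThmExample}, since $\Phi(t)\ge1$ exactly when $tI_n\le I_n^*$. For example, on a $3$-edge-connected graph, a favorable choice of distributions can save a quarter of the divergence, and asymptotically no more.

\begin{remark}
If $d_n\to\infty$, then \emph{(b)} applies for every $d$, so the condition becomes $\limsup I_n/I_n^*<1$. On the complete bipartite graph $K_{2n,2n}$, single-vertex cuts give $I_n^*\ge\frac{\log n}{n}$. Exact recovery is therefore impossible when $\limsup\frac{nI_n}{\log n}<1$. This is the converse conjectured in~\cite[Section 3.4]{JL} for submatrix localization, in the case of two blocks and with independent uniform labels in place of fixed block sizes.
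\end{remark}

\subsection{The structure of dominant cuts}

The exact constants come from a statement about graphs alone. Let $N_j$ denote the number of cuts with exactly $j$ edges, and write $[k]=\{1,\dots,k\}$. The hypothesis below says that $k$ is the least cut size that maximizes $N_je^{-j\beta}$ on the exponential scale.

\begin{theorem}[Proof in Section~\ref{SecStructure}]
\label{ThmStructure}
Fix $k\ge1$ and $0\le\eta<1$. Consider a sequence of connected graphs and numbers $\beta\to\infty$ such that $\beta^{-1}\log N_k\to k-\eta$ and
\begin{equation}
\label{EqnDominant}
\limsup\beta^{-1}\log N_j\le j-\eta\quad\text{for }1\le j\le2k,\quad\text{with strict inequality for }j<k.
\end{equation}
Then, along a subsequence, there are nonempty families $\cF\subseteq\cC$, enumerations $\partial S=\{e_1(S),\dots,e_k(S)\}$ for $S\in\cF$, and a partition of $[k]$ into either one block or two blocks of size $k/2$, with the following properties.
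\begin{enumerate}
\item[(i)] If $e_i(S)=e_j(T)$, then $i=j$.
\item[(ii)] For each $S\in\cF$, edges of $\partial S$ in different blocks have no common endpoint.
\item[(iii)] Uniformly over $S\in\cF$ and $A\subseteq[k]$, the fraction of $T\in\cF$ with $e_i(T)=e_i(S)$ for all $i\in A$ is at most
\[
\exp\big(-(|A|+\Delta(A)-\eta-o(1))\beta\big),
\]
where $\Delta(A)$ is the Hamming distance from $A$ to the nearest union of blocks (possibly empty).
\end{enumerate}
\end{theorem}

The leaves of a star give an example with one block, and the arcs of a cycle give one with two. The dichotomy recalls the cactus structure of minimum cuts~\cite{DKL}, but the cuts here need not be close to minimum. The term $\Delta(A)$ is what matters for recovery. It makes an overlap that does not respect the blocks so rare that the evidence on it need not be balanced.

\section{Proofs of theorems}
\label{SecProofs}

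We suppress the index of a sequence from the notation. Set
\[
w=I/2,\qquad \ell_e=\sigma_e\psi(W_e),\qquad L(O)=\sum_{e\in O}\ell_e\quad\text{for }O\subseteq E.
\]
Almost surely $\ell_e\in(-\infty,\infty]$. Flipping the true labels on $S$ multiplies the likelihood by $e^{-L(\partial S)}$. When $w<\infty$, let $R$ be the distribution with density $r=e^w\sqrt{pq}$. This is the usual tilted distribution, used also in~\cite{ZZ,JL}. It satisfies
\begin{equation}
\label{EqnCosh}
\EE_R\cosh(\psi/2)=e^w\int_{pq>0}\frac{p+q}2\le e^w.
\end{equation}

\subsection{Proof of Theorem~\ref{ThmLower}}
\label{SecLower}

Since $\EE[e^{-\ell_e/2}\mid\sigma]=e^{-w}$, we have $\PP(L(\partial S)\le0\mid\sigma)\le e^{-w|\partial S|}$. Summing over $\cC$ gives the upper bound.

The lower bound is trivial if $I=0$ or $I=\infty$, so assume $0<I<\infty$. Let
\[
Y=\sum_{S\in\cC}e^{-L(\partial S)},
\]
and let $\pi$ be the posterior distribution on labelings modulo sign. The truth has posterior mass $1/(1+Y)$, so
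\begin{equation}
\label{EqnPosterior}
\EE\frac Y{1+Y}=\EE\Big[1-\sum_x\pi(x)^2\Big]\le2\,\EE\big[1-\max_x\pi(x)\big]=2\,\PP(F).
\end{equation}

\paragraph{Step 1: Reduction to a critical sequence.}
Let $\kappa$ denote $\kappa_d$ in the general case and $\ksym_d$ in the symmetric case. Since $\kappa\le2$ and $\Phi$ is decreasing, it is enough to treat $t=t_0\in(\kappa,3]$.

It also suffices to bound $\PP(F)$ below by a constant $c_0$ when $\Phi(t_0)\ge1$. Indeed, if $\Phi(t_0)<1$, glue $n=\lceil1/\Phi(t_0)\rceil$ copies of $G$ at the root. The new graph is simple and $d$-edge-connected. Its cut sum is $(1+\Phi(t_0))^n-1\ge1$, and its optimal error is at most $n\PP(F)$. Hence $\PP(F)\ge c_0\Phi(t_0)/2$.

Suppose, for a contradiction, that some sequence of instances has $\Phi(t_0)\ge1$ and $\PP(F)\to0$. Revealing each $\sigma_e$ independently with probability $1-e^{-x}$ increases $w$ by $x$, preserves symmetry, and cannot increase $\PP(F)$. We may therefore assume that
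\begin{equation}
\label{EqnCritical}
\Phi(t_0)=1.
\end{equation}
Let $\lambda=w\min_{S\in\cC}|\partial S|$. Suppose we reveal the labeling up to a flip across a minimum cut. The two remaining hypotheses have Bhattacharyya coefficient $e^{-\lambda}$, so Le Cam's inequality gives $\PP(F)\ge e^{-2\lambda}/4$. Thus $\lambda\to\infty$.

\paragraph{Step 2: Reduction to highly informative edges.}
Open each edge at an independent exponential time of rate $w$. Let $K_t$ be the number of components of the open subgraph at time $t$, and put
\[
m(t)=\EE K_t-1,\qquad\gamma(t)=\log m(t).
\]
The count $K_t$ drops by one at rate $\frac w2\sum_S|\partial S|$, where $S$ runs over the components. Therefore
\begin{equation}
\label{EqnRate}
w\,\EE\sum_{S\text{ a component}}|\partial S|=-2\gamma'(t)\,m(t),\qquad -\gamma'(t)\ge\frac\lambda2.
\end{equation}

\begin{lemma}[Proof in Appendix~\ref{AppPerc}]
\label{LemPerc}
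If $s>0$, $0<\delta\le1$, and $\lambda s\delta\ge4\log(2/\delta)$, then
\[
\PP(K_s=1)\le\frac1{1+\Phi((1+\delta)s)}.
\]
\end{lemma}

By this lemma and~\eqref{EqnCritical}, eventually $m(s)\ge\frac12$ for each fixed $s<t_0$. Together with~\eqref{EqnRate}, this shows that $\gamma(t)\to\infty$ for each fixed $t<t_0$. Set $t_1=(1+t_0)/2$.

\begin{lemma}[Proof in Appendix~\ref{AppLight}]
\label{LemLight}
Suppose $\Phi(3)\le1$ and $\gamma(t_1)/\max\{1,w\}\to\infty$ for a fixed $t_1\in(1,2]$. Then $Y\to\infty$ in probability.
\end{lemma}

By~\eqref{EqnPosterior}, the conclusion of Lemma~\ref{LemLight} cannot hold along any subsequence. Since $\gamma(t_1)\to\infty$, it follows that for some constant $C_*$, eventually
\begin{equation}
\label{EqnHeavy}
\gamma(t_1)\le C_*w,\qquad\text{and}\qquad w\to\infty.
\end{equation}

\paragraph{Step 3: A dominant cut size.}
By~\eqref{EqnCritical}, $N_j\le e^{t_0wj}$. Pass to a subsequence along which $a_j=\lim w^{-1}\log N_j\in[-\infty,t_0j]$ exists for every $j\ge1$. We claim that
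\begin{equation}
\label{EqnInf}
\inf_{j\ge1}\,(t_0j-a_j)=0.
\end{equation}
Fix $\xi>0$, and choose $t_2\in(t_1,t_0)$ with $\int_{t_1}^{t_2}\frac{\xi}{t_0-s}\,ds>C_*$. Eventually $\gamma(t_2)\ge0$, so~\eqref{EqnHeavy} yields some $s\in[t_1,t_2]$ with $-\gamma'(s)\le\xi w/(t_0-s)$. Put $j_0=4\xi/(t_0-s)$, which is bounded along the sequence.

By~\eqref{EqnRate}, the expected number of components at time $s$ with more than $j_0$ boundary edges is at most $m(s)/2$. The expected number of components avoiding the root is $m(s)$. Hence
\[
\sum_{j\le j_0}N_je^{-swj}\ge m(s)/2\ge1/2.
\]
So some $j\le j_0$ satisfies $t_0j-w^{-1}\log N_j\le4\xi+o(1)$. One value of $j$ occurs infinitely often, which proves~\eqref{EqnInf}.

For $t>t_0$, we have $j-a_j/t\ge j(1-t_0/t)$, so the minimum $\eta=\min_j(j-a_j/t)$ is attained and is positive. By~\eqref{EqnInf}, it tends to $0$ as $t\downarrow t_0$. Fix $t>t_0$ with
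\begin{equation}
\label{EqnMargin}
t(1-\eta)>\kappa,
\end{equation}
and let $k$ be the least minimizer. Then $k\ge d$, and Theorem~\ref{ThmStructure} applies with $\beta=tw$. It provides a family $\cF$, in which every block has at least $d/2$ elements.

\paragraph{Step 4: Balancing the blocks.}
By~\eqref{EqnCosh}, $R(|\psi|>2w+4)\le2e^{-2}$. So there is an interval $J=[x-1,x+1]$ with $|x|\le2w+4$ and $R(\psi\in J)=e^{-o(w)}$. Where $\psi$ is finite, $p=re^{-w+\psi/2}$ and $q=re^{-w-\psi/2}$. Thus
\begin{equation}
\label{EqnLevel}
P(\psi\in J)=e^{-w+x/2+o(w)},\qquad Q(\psi\in J)=e^{-w-x/2+o(w)}.
\end{equation}
For each $S\in\cF$, we will choose labels $\tau$ on the endpoints of $\partial S$ and signs $\zeta_1,\dots,\zeta_k$. Writing $e_i=e_i(S)$ and $\sgn0=1$, define
\[
\cE_S=\big\{\sigma=\tau\text{ on the endpoints of }\partial S,\ \ \zeta_i\psi(W_{e_i})\in J\text{ for all }i\big\},
\qquad s_i=-\tau_{e_i}\zeta_i\sgn x.
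\]
On $\cE_S$, the variable $\ell_{e_i}$ is within $1$ of $-s_i|x|$. Write $s(A)=\sum_{i\in A}s_i$. We make the choices so that
\begin{equation}
\label{EqnBalance}
0\le s(B)\le(\kappa-1)|B|\qquad\text{for each block }B.
\end{equation}

In the general case, take all $\zeta_i=1$. The edges of a block form a simple bipartite graph with at least $d/2$ edges. Choose $\tau$ to attain its imbalance, and reverse $\tau$ on one side if needed to make $s(B)\ge0$. By property (ii), the blocks can be treated separately.

In the symmetric case, take $\tau\equiv1$ and choose the $\zeta_i$ so that $s(B)\in\{0,1\}$. The value $1$ occurs only when $|B|$ is odd, and then $|B|\ge j_d$.

Keeping at least a $2^{-k}$ fraction of $\cF$, we may assume that the vector $(s_i)$ is the same for all $S$. Property (iii) is unaffected. Given the prescribed labels, the condition on $W_{e_i}$ has a probability $p_i$ that depends only on $s_i$. By~\eqref{EqnLevel}, and by symmetry when $\zeta_i=-1$,
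\[
p_i=\exp\big(-w-s_i|x|/2+o(w)\big).
\]

\paragraph{Step 5: The second moment.}
Let $X=\sum_{S\in\cF}\mathbf 1_{\cE_S}$ and $\mu=|\cF|\prod_ip_i$. A cut has at most $2k$ endpoints, so $\EE X\ge4^{-k}\mu$. Group the pairs $(S,T)$ by the set $A$ of indices at which their edges agree. Properties (i) and (iii) give
\begin{equation}
\label{EqnSecond}
\frac{\EE X^2}{\mu^2}\le1+\sum_{\emptyset\ne A\subseteq[k]}\exp\Big(w\big[-t(|A|+\Delta(A)-\eta)+|A|+\max\{s(A),0\}+o(1)\big]\Big).
\end{equation}
Let $U$ be a union of blocks nearest to $A$. By~\eqref{EqnBalance},
\[
s(A)\le s(U)+\Delta(A)\le(\kappa-1)(|A|+\Delta(A))+\Delta(A).
\]
Hence $|A|+\max\{s(A),0\}\le\kappa(|A|+\Delta(A))$. Since $|A|\ge1$, we also have
\[
t(|A|+\Delta(A)-\eta)\ge t(1-\eta)(|A|+\Delta(A)).
\]
By~\eqref{EqnMargin}, every term of the sum in~\eqref{EqnSecond} tends to $0$. Therefore $\PP(X>0)\ge16^{-k}-o(1)$.

On $\cE_S$, we have $L(\partial S)\le k-s([k])|x|\le k$, so $Y\ge e^{-k}$. By~\eqref{EqnPosterior}, $\PP(F)$ stays bounded away from $0$ along our subsequence. This contradiction proves the theorem. \qed

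\subsection{Proof of Theorem~\ref{ThmExample}}
\label{SecExample}

In the general case, let $\Gamma$ attain the maximum in~\eqref{EqnKappa} and have no isolated vertices, and set $k=|\Gamma|$ and $g=\imb(\Gamma)$. In the symmetric case, let $\Gamma$ be a matching with $k=j_d$ edges, and set $g=1$. In both cases the constant to be attained is $1+g/k$, and $g\le k$.

Arrange $n\ge3$ disjoint cliques, each on $2k+1$ vertices, in a ring. Join consecutive cliques by a copy of $\Gamma$, with one side in each clique. A cut either splits a clique or contains two copies of $\Gamma$. It therefore has at least $2k\ge d$ edges. Let $z=(n\log n)^{-2/(k+g)}$, and take
\[
Q_n=\mathrm{Bernoulli}(z),\qquad
P_n=\begin{cases}\mathrm{Bernoulli}(1)&\text{in the general case},\\ \mathrm{Bernoulli}(1-z)&\text{in the symmetric case}.\end{cases}
\]
For large $n$, we have $\sqrt z\le e^{-w}\le2\sqrt z$. Any two copies of $\Gamma$ form a cut, so
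\[
\Phi(t)\ge\binom n2z^{tk}\to\infty\qquad\text{for }t<1+g/k.
\]

We now describe an estimator. First, recover each clique up to sign by maximum likelihood. By the upper bound in~\eqref{EqnMain}, each clique is wrong with probability $O(z^k)$. It remains to choose between two possible alignments for each pair of consecutive cliques. An edge of $\Gamma$ is a within-community edge under exactly one of them.

In the symmetric case, take a majority vote over the $k$ edges. This fails with probability at most $2^kz^{(k+1)/2}$.

In the general case, any edge of weight $0$ identifies the correct alignment. If there is no such edge, choose the alignment with fewer between-community edges. An error requires that the true alignment have at least $k/2$ between-community edges, all of weight $1$. By the definition of imbalance, it then has at least $(k+g)/2$ such edges. So the rule fails with probability at most $z^{(k+g)/2}$.

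In both cases, a union bound gives $\PP(F)=O(nz^{(k+g)/2})=O(1/\log n)$. \qed

\subsection{Proof of Theorem~\ref{ThmValue}}
\label{SecValue}

A single edge has imbalance $1$, so $\kappa_1=\kappa_2=2$.

Now let $|\Gamma|=k\ge2$. The sum $\sum_{uv}\tau_u\tau_v$ has mean square $k$ and sometimes equals $k$, so $\imb(\Gamma)<\sqrt k$. Also, $\imb(\Gamma)\equiv k\pmod 2$. For $k=2,\dots,8$, these facts bound the imbalance by $0,1,0,1,2,1,2$, respectively. For $k\ge9$, we have $\sqrt k\le k/3$. Hence $\kappa_d\le\frac43$ for $d\ge3$.

Consider a cycle of length $k\ge6$ with $k\equiv2\pmod4$. Every labeling has an even number of between-community edges, so the imbalance is $2$. The $6$-cycle gives $\kappa_d\ge\frac43$ for $d\le12$. The least such $k$ with $k\ge d/2$ is at most $d/2+6$, which gives the lower bound $1+4/(d+12)$. For $d\ge7$, this $k$ satisfies $k\le j_d+3<2j_d$, so $\kappa_d>\ksym_d$.

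The upper bound $1+C/d$ follows from the next lemma.

\begin{lemma}[Proof in Appendix~\ref{AppImb}]
\label{LemImb}
There is an absolute constant $C_0$ such that $\imb(\Gamma)\le C_0$ for every simple bipartite graph $\Gamma$.
\end{lemma}

\subsection{Proof of Theorem~\ref{ThmStructure}}
\label{SecStructure}

\paragraph{Step 1: A regular family.}
This step is a standard cleaning argument, in the spirit of F\"uredi~\cite{Furedi}. Give each edge an independent uniform color in $[k]$ and an independent uniform orientation. Let $\cF_0$ consist of those $S\in\cC$ whose boundary has $k$ edges, of distinct colors, all pointing out of $S$. Each cut of size $k$ qualifies with probability $k!/(2k)^k$. So we can fix colors and orientations with $|\cF_0|=e^{(k-\eta+o(1))\beta}$.

Let $e_i(S)$ be the boundary edge of color $i$, so that (i) holds. Write $S_A=(e_i(S))_{i\in A}$. An \emph{$A$-fiber} of a family is a nonempty class consisting of all members with a given value of $S_A$.

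For each $S\in\cF_0$, record the sizes of its $2^k$ fibers, rounded down to powers of $2$. There are at most $M=\beta^{O(1)}$ possible records. Let $\cF_1$ be the set of members with the most common record $(D_A)_{A\subseteq[k]}$. Starting from $\cF_1$, repeatedly delete any $A$-fiber of the current family that has fewer than $D_A/(2^{k+1}M)$ members. The family $\cF_1$ has at most $|\cF_0|/D_A$ different $A$-fibers, so at most $|\cF_0|/(2M)\le|\cF_1|/2$ members are deleted.

Call the remaining family $\cF$. Along a subsequence, there are numbers $H(A)$ such that every $A$-fiber contains a fraction $e^{-(H(A)+o(1))\beta}$ of $\cF$. Thus there are $e^{(H(A)+o(1))\beta}$ such fibers. It follows that $H$ is monotone, and that
\[
H(\emptyset)=0,\qquad H([k])=k-\eta,\qquad H(A)+H(A^c)\ge H([k]).
\]
Define $f(A)=H(A)-|A|+\eta$. Property (iii) amounts to $f(A)\ge\Delta(A)$.

\paragraph{Step 2: Resampling part of a cut.}
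Call $A$ \emph{closed} if $H(A\cup\{i\})>H(A)$ for every $i\notin A$. Let $A\ne[k]$ be closed, and put $B=A^c$. Draw $S$ uniformly from $\cF$, and draw $T$ uniformly from the $A$-fiber of $S$.

With probability $1-o(1)$, the tuples $S_B$ and $T_B$ have no edge in common. In that case they together form the cut $\partial(S\triangle T)$, which has $2|B|$ edges. Given $S$, the value of $T_B$ determines $T$. So each value of $(S_B,T_B)$ has probability at most
\begin{equation}
\label{EqnAtom}
\exp\big(-(H(B)+k-\eta-H(A)-o(1))\beta\big).
\end{equation}
Each cut of size $2|B|$ arises from at most $2^k$ such values. By~\eqref{EqnDominant}, we obtain $H(B)+k-\eta-H(A)\le2|B|-\eta$, with strict inequality if $2|B|<k$. Equivalently,
\begin{equation}
\label{EqnResample}
f(A^c)\le f(A)\quad\text{for closed }A\ne[k],\quad\text{with strict inequality if }|A|>k/2.
\end{equation}

Call $A$ a \emph{half} if $A$ and $A^c$ are both nonempty and closed. Applying~\eqref{EqnResample} to both sets shows that a half satisfies $f(A)=f(A^c)$ and $|A|=k/2$. Hence $H(A)=H(A^c)$. Since $f(A)+f(A^c)\ge\eta$, we also have $f(A)\ge0$.

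Let $\cK$ consist of $\emptyset$, $[k]$, and all halves. This collection is closed under complements, and $f\ge0$ on it. We claim that
\begin{equation}
\label{EqnSlack}
f(A)\ge\operatorname{dist}(A,\cK)\qquad\text{for all }A\subseteq[k].
\end{equation}
Otherwise, take a counterexample $A$ with the least value of $f$. Then $A\notin\cK$. If $A$ were not closed, adding a suitable element would lower $f$ by exactly $1$ and the distance by at most $1$, contradicting minimality. So $A$ is closed. By~\eqref{EqnResample}, $A^c$ is also a counterexample with the least value of $f$, so it is closed as well. Then $A\in\cK$, a contradiction.

If there are no halves, we take a single block and the proof is complete. Otherwise, we must show that there is only one complementary pair of halves, and that (ii) holds for it.

\paragraph{Step 3: A half slides along a chain.}
A cut is a \emph{bond} if both of its sides induce connected subgraphs. Any other cut is a disjoint union of two cuts. By~\eqref{EqnDominant} and $\eta\ge0$, the number of cuts of size $k$ that are not bonds is at most
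\[
\sum_{0<j<k}N_jN_{k-j}\le e^{(k-\eta-c)\beta}
\]
for some $c>0$. So a uniform $S\in\cF$ is connected with probability $1-o(1)$.

Let $A$ be a half, let $B=A^c$, and sample $S,T$ as in Step 2. The bound~\eqref{EqnAtom} is now $e^{-(k-\eta-o(1))\beta}$. Hence, with probability $1-o(1)$, the tuples $S_B$ and $T_B$ are disjoint and $S\triangle T$ is connected. Call such a pair \emph{good}. No edge joins $S\setminus T$ to $T\setminus S$, because it would have to point out of both $S$ and $T$. In a good pair, therefore, one set strictly contains the other.

Now draw $S$ together with any fixed number of independent uniform members of its $A$-fiber. These sets are exchangeable. With probability $1-o(1)$ all pairs are good, and given this, the sets form a chain in which $S$ has a uniform position. The number of samples is arbitrary. So, with $n=4k$, all but an $o(1)$ fraction of $S\in\cF$ lie in a chain
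\begin{equation}
\label{EqnChain}
T_{-1}\supset T_0=S\supset T_1\supset\dots\supset T_n
\end{equation}
of pairwise good members of one $A$-fiber.

In such a chain, each edge of $S_A$ has its tail in $T_n$ and its head outside $T_{-1}$. An edge of $S_B$ crosses $S$ but crosses neither $T_{-1}$ nor $T_1$, so both of its endpoints lie in $T_{-1}\setminus T_1$. In particular, $S_A$ and $S_B$ have no common endpoint.

\paragraph{Step 4: Two halves cannot cross.}
Suppose $A$ and $A'$ are halves with $A'\notin\{A,A^c\}$. Both have size $k/2$, so they divide $[k]$ into four nonempty sets. Choose a connected $S\in\cF$ that has a chain $(T_i)$ for $A$ and a chain $(T'_j)$ for $A'$, as in~\eqref{EqnChain}. For $1\le i,j\le n$, define
\[
Z_i=T_{i-1}\setminus T_i,\qquad E_i=\partial T_i\setminus\partial S,
\]
and define $Z'_j$ and $E'_j$ in the same way. The sets $Z_i$ are disjoint and connected. The sets $E_i$ are disjoint, and every edge of $E_i$ has its head in $Z_i$. The same holds for the primed sets.

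Each $\partial T'_j$ has $k$ edges. Hence $T'_j$ splits at most $k$ of the $Z_i$, and $E'_j$ meets at most $k$ of the $E_i$. Likewise, each $T_i$ splits at most $k$ of the $Z'_j$. Since $3kn<n^2$, we can find $i$ and $j$ such that
\[
T'_j\text{ does not split }Z_i,\qquad T_i\text{ does not split }Z'_j,\qquad E_i\cap E'_j=\emptyset.
\]
The sets $T_i$ and $T'_j$ divide $S$ into four cells. The tail of $e_l(S)$ lies in $T_i$ exactly when $l\in A$, and in $T'_j$ exactly when $l\in A'$. So all four cells are nonempty.

An edge joining two cells belongs to $E_i$ or to $E'_j$. The edges of $E_i$ have their heads in a single cell and do not cross $T'_j$, so they all join the same pair of cells. The same is true of $E'_j$. Two pairs cannot connect four cells, which contradicts the connectedness of $S$.

Thus $\cK=\{\emptyset,A,A^c,[k]\}$, and we take $A$ and $A^c$ as the blocks. Property (iii) is~\eqref{EqnSlack}. Discarding the $o(1)$ fraction of $\cF$ that has no chain~\eqref{EqnChain} gives (ii) and preserves (iii). \qed

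\section{Discussion and open questions}
\label{SecDiscussion}

For two communities with uniform labels on a $d$-edge-connected simple graph, the Renyi condition can be improved by the factor $\kappa_d$ and by no more. The largest improvement occurs on a ring whose links cannot produce a tie. Several questions remain.

\begin{itemize}
\item \textbf{A closed form for $\kappa_d$.} For each $d$, formula~\eqref{EqnKappa} is a finite computation, but we have evaluated it only for $d\le12$. Is $\imb(\Gamma)\le2$ for every simple bipartite graph? A positive answer would give $\kappa_d=1+(4+o(1))/d$.

\item \textbf{Effective bounds.} Our argument by subsequences gives no explicit value for $c(d,t)$, and it does not address $t=\kappa_d$. The worst-case lower-order correction to the threshold is also left open.

\item \textbf{More communities.} With three or more communities, competing labelings no longer correspond to cuts. We do not know what replaces $\kappa_d$.
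\end{itemize}

\appendix

\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{LemPerc}}
\label{AppPerc}

We combine the death-process comparison from network reliability~\cite{LP,Karger20} with the standard comparison between random-cluster and product measures~\cite{Grimmett}.

Counting the unions of components that avoid the root gives $1+\Phi(t)=\EE\,2^{K_t-1}$. Put $z(t)=1+e^{-\lambda((1+\delta)s-t)/2}$, so that $z'=\lambda(z-1)/2$. The count $K_t$ drops at rate at least $\lambda(K_t-1)/2$. Hence
\[
\frac d{dt}\EE\,z^{K_t-1}\le\EE\Big[(K_t-1)z^{K_t-2}\Big(z'-\frac\lambda2(z-1)\Big)\Big]=0.
\]
Let $a=1+\delta/2$. We have $z((1+\delta)s)=2$, and the hypothesis gives $z(as)\le a$. Therefore
\[
1+\Phi((1+\delta)s)\le\EE\,a^{K_{as}-1}.
\]

Let $\phi$ be the law of the open subgraph at time $as$, reweighted in proportion to $a^{K_{as}}$. Put $y=e^{-asw}$. Under $\phi$, given all other edges, an edge is closed with probability at most
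\[
\frac{ay}{1+(a-1)y}\le y^{1/a}=e^{-sw},
\]
by the weighted AM--GM inequality. So $\phi$ stochastically dominates the open subgraph at time $s$, and
\[
\PP(K_s=1)\le\phi(\text{connected})\le1/\EE\,a^{K_{as}-1}.
\]
Combining the two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{LemLight}}
\label{AppLight}

We apply the second moment method to a distribution on cuts that is spread in the sense of~\cite{FKNP}. Overlaps are controlled with a tree packing, an idea from Karger~\cite{Karger00}.

Let $h=\max\{1,w\}$. We first bound the second moment of $\psi$ under $R$. Put $x=\frac12(\EE_R\psi^2)^{1/2}$. The function $y\mapsto\cosh\sqrt y$ is convex, so~\eqref{EqnCosh} gives $\cosh x\le e^w$. Comparing derivatives shows that $\log\cosh x\ge\sqrt{1+x^2}-1$. Therefore
\begin{equation}
\label{EqnVariance}
\EE_R\psi^2\le4w(w+2)\le12hw.
\end{equation}

\paragraph{Step 1: A spread distribution.}
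On $[1,t_1]$, the function $(\gamma(t_1)/\gamma(t))^{1/5}$ takes values in $(0,1]$. By the mean value theorem, its derivative is at most $1/(t_1-1)$ at some $t$ in this interval. Fix this $t$, write $\gamma=\gamma(t)$, and set
\[
\rho=\frac{40}{t_1-1}\Big(\frac\gamma{\gamma(t_1)}\Big)^{1/5}.
\]
Then $\rho\ge1$, and
\begin{equation}
\label{EqnRho}
-8\gamma'(t)\le\rho\gamma,\qquad \rho^5h/\gamma\to0.
\end{equation}
Since $\Phi(3)\le1$, at most $e^{\gamma/2}$ sets $S\in\cC$ satisfy $w|\partial S|\le\gamma/6$. Let $U$ consist of the root and one vertex from each such set. Call a nonempty set $S\subseteq V\setminus U$ \emph{admissible} if $w|\partial S|\le\rho\gamma$. By~\eqref{EqnRate} and~\eqref{EqnRho}, the expected number of admissible components at time $t$ is eventually at least
\[
e^\gamma+1-e^\gamma/4-|U|\ge e^\gamma/2.
\]
Let $\nu$ be the distribution on admissible sets in which $\nu(S)$ is proportional to the probability that $S$ is a component at time $t$. The boundary edges of a component are all closed, and an edge borders at most two components. Since $t\ge1$, it follows that
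\begin{equation}
\label{EqnSpread}
\nu\{S:\partial S\supseteq O\}\le4e^{-\gamma-w|O|}\qquad\text{for every nonempty }O\subseteq E.
\end{equation}

\paragraph{Step 2: Bundling the edges of a cut.}
Contract $U$ to a single vertex, keeping parallel edges. The resulting multigraph has edge connectivity $d'>\gamma/(6w)$. By the theorem of Tutte and Nash-Williams~\cite{Tutte,NW}, a $2d'$-edge-connected multigraph has $d'$ edge-disjoint spanning trees. Apply this after doubling every edge, and choose one of the trees uniformly. We obtain a random spanning tree $\cT$ that contains each edge with probability at most $12w/\gamma$.

Say that $\cT$ is \emph{light} for an admissible set $T$ if $|\cT\cap\partial T|\le24\rho$. By Markov's inequality, this has probability at least $\frac12$.

Put $\theta=\gamma/10$ and $b=\theta/(48\rho)$. Fix an admissible $S$ and a tree $\cT$. Define the \emph{load} of a vertex of the contracted graph to be $w$ times the number of edges of $\partial S$ incident to it. List the vertices in depth-first order along $\cT$. Divide the list greedily into maximal intervals, each of which is a single vertex or has load at most $b$. Two consecutive intervals have total load above $b$, and the total load is at most $2\rho\gamma$. So there are $O(\rho^2)$ intervals. Group the edges of $\partial S$ into $O(\rho^4)$ \emph{bundles}, according to the pair of intervals containing their endpoints.

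Suppose $\cT$ is light for $T$. A depth-first traversal uses each tree edge at most twice, so $T$ splits at most $48\rho$ intervals, each of load at most $b$. A bundle between unsplit intervals is either contained in $\partial T$ or disjoint from it. Hence
\begin{equation}
\label{EqnSplit}
\partial S\cap\partial T=O_0\sqcup O_1,\qquad O_0\text{ a union of bundles},\qquad w|O_1|\le\theta.
\end{equation}

\paragraph{Step 3: The first moment.}
Let $g_e=e^{w-\ell_e/2}$ and $g(O)=\prod_{e\in O}g_e$. Then $\EE[g_e\mid\sigma]=1$ and $\EE[g_e^2\mid\sigma]\le e^{2w}$. Let $\PP_S$ be the measure with density $g(\partial S)$ with respect to $\PP$. Under $\PP_S$, the labels are uniform, and the weights on $\partial S$ are independent samples from $R$, independent of the labels.

Because $G$ is simple, $\EE\,\sigma_e\sigma_{e'}=0$ for $e\ne e'$. So~\eqref{EqnVariance} gives $\EE_SL(O)^2\le12hw|O|$ for $O\subseteq\partial S$. Define
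\[
\Lambda(S,\cT)=\sum_{\text{bundles }O}|L(O)|,\qquad \cG_S=\{\EE_\cT\Lambda(S,\cT)\le\theta/4\}.
\]
By Cauchy--Schwarz and~\eqref{EqnRho}, $\EE_S\Lambda(S,\cT)=O(\sqrt{\rho^5h\gamma})=o(\gamma)$. Thus $\PP_S(\cG_S)\to1$, uniformly over admissible $S$. The variable
\[
X=\sum_S\nu(S)\,g(\partial S)\,\mathbf 1_{\cG_S}
\]
therefore satisfies $\EE X\to1$.

\paragraph{Step 4: The second moment.}
The event $\cG_S$ depends only on $\sigma$ and the weights on $\partial S$. Writing $O=\partial S\cap\partial T$, we get
\[
\EE X^2\le\sum_{S,T}\nu(S)\nu(T)\,\EE_S[\mathbf 1_{\cG_S}\,g(O)].
\]
Fix $S$. If $w|O|\le\theta$, the expectation is at most $e^{2w|O|}\le1+2w|O|e^{2\theta}$. By~\eqref{EqnSpread}, the mean of $w|O|$ over $T\sim\nu$ is at most $4\rho\gamma e^{-\gamma}$. These terms therefore contribute at most $1+o(1)$.

Now suppose $w|O|>\theta$. On $\cG_S$, Markov's inequality gives $\PP_\cT(\Lambda(S,\cT)\le\theta)\ge\frac34$. Hence
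\[
\mathbf 1_{\cG_S}\le4\,\PP_\cT\big(\cT\text{ is light for }T,\ \Lambda(S,\cT)\le\theta\big).
\]
For such a tree, the set $O_0$ in~\eqref{EqnSplit} is nonempty, and $g(O_0)\le e^{w|O_0|+\theta/2}$. Also, $\EE_S\,g(O_1)\le e^{2\theta}$. For each tree, we sum over the $2^{O(\rho^4)}$ possible sets $O_0$ and apply~\eqref{EqnSpread}. The total contribution is at most
\[
16\cdot2^{O(\rho^4)}e^{-\gamma+5\theta/2}=o(1).
\]
Thus $\EE X^2\le1+o(1)$, and $X\to1$ in probability.

Finally, on $\cG_S$ we have $|L(\partial S)|\le\theta/4$. Applying~\eqref{EqnSpread} with $O=\partial S$ gives
\[
X\le4e^{-\gamma}\sum_Se^{-L(\partial S)/2}\,\mathbf 1_{\cG_S}\le4e^{-\gamma+\theta/8}\,Y.
\]
So $Y\to\infty$ in probability. \qed

\subsection{Proof of Lemma~\ref{LemImb}}
\label{AppImb}

We follow the plan of Beck and Spencer~\cite{BS}: choose the labels on one side by a discrepancy bound, and then choose the others greedily. We use the following theorem of Banaszczyk~\cite{Bana}. Given finitely many vectors of Euclidean norm at most $\frac15$, and a convex body of standard Gaussian measure at least $\frac12$, some signed sum of the vectors lies in the body. All constants below are absolute.

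Call the two sides of $\Gamma$ rows and columns. Let $v_*$ be a column of the largest degree $D$, and number its neighbors $1,\dots,D$. Give all other rows the label $1$, and let $b_v\in[0,D]$ count the neighbors of column $v$ among those other rows. With row labels $x_i$ and column labels $y_v$, the sum to be made small is
\[
r_0+\sum_{i=1}^Dx_i(r_i+y_{v_*}),\qquad\text{where}\quad r_0=\sum_{v\ne v_*}b_vy_v,\quad r_i=\sum_{v\ne v_*,\ v\sim i}y_v.
\]

Fix $\alpha\in(0,1]$. Call a column $v\ne v_*$ \emph{small} if $b_v\le\alpha D$, and \emph{large} otherwise. Associate with it the vector
\[
\Big(\big(i^{-2/3}\mathbf 1\{v\sim i\}\big)_{i\le D},\ \ \frac{b_v}{\alpha D}\mathbf 1\{v\text{ small}\},\ \ \frac{b_v}D\mathbf 1\{v\text{ large}\}\Big).
\]
These vectors have bounded norm. For large $C$, the box with half-widths $(Ci^{1/12})_{i\le D},C,C$ has Gaussian measure at least $\frac12$. So we can choose the $y_v$ such that $|r_i|\le C_1i^{3/4}$ for $i\ge1$, and such that the small and large columns contribute at most $C_1\alpha D$ and $C_1D$ in absolute value to $r_0$. Here $C_1\ge1$ does not depend on $\alpha$. Take $\alpha=1/C_1$.

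As long as $|r_0|>D$, some large column has $y_v=\sgn r_0$. Flipping it moves $r_0$ toward zero by an amount between $2\alpha D$ and $2D$. After a bounded number of flips, we have $|r_0|\le D$. For a suitable $C_0\ge2$, we then also have
\[
|r_i|+1\le C_2i^{3/4}\le C_0+i-1\qquad\text{for }1\le i\le D.
\]

Choose $y_{v_*}$ so that $Z=\{i:r_i=-y_{v_*}\}$ is no larger than $Z'=\{i:r_i=y_{v_*}\}$. The numbers $|r_i+y_{v_*}|$ equal $0$ on $Z$, equal $2$ on $Z'$, and are at least $1$ elsewhere. Their sum is therefore at least $D$. List those with $i\in Z'$ first, and the rest in increasing order of $i$. The terms preceding a row $i\notin Z'$ sum to at least $i-1$. So every term is at most $C_0$ plus the sum of the preceding terms.

Start from the running sum $r_0$ and go through the list backward, choosing each $x_i$ so that the new term opposes the running sum. By induction, the absolute value of the running sum is at most $C_0$ plus the sum of the unused terms. At the end, it is at most $C_0$. \qed

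\end{document}
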